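\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}
\title{\Large\bf An Exact Law of the Iterated Logarithm for GLMs of Growing Dimension with Independent and Dependent Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an exact law of the iterated logarithm (LIL) for the maximum likelihood estimator in generalized linear models whose dimension $p_n$ grows with the sample size. The design is non-random, bounded and well conditioned. The link may be non-natural, and the responses may be independent or non-stationary and strongly mixing. The LIL gives the almost sure upper fluctuations of the centered squared error, which change form when $p_n$ passes $\log\log n$. It holds for $p_n=o(n^{2/3}(\log\log n)^{1/9})$, and its analogue for the likelihood ratio holds for $p_n=o(n^{2/3}(\log\log n)^{1/3})$. Both conditions are optimal: in neither can $o$ be replaced by $O$. As an application, penalties of order $\log\log n$ per parameter are strongly consistent among $n^{1-\gamma}$ nested models, for every $\gamma\in(0,1)$.
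\end{abstract}

\section{INTRODUCTION}

The generalized linear models (GLMs) of \citet{NW} include logistic and Poisson regression, whose links are natural, and probit and negative binomial regression, whose links are not. For a fixed number $p$ of covariates, \citet{FK} proved consistency and asymptotic normality of the maximum likelihood estimator (MLE) $\hat\beta_n$.

The almost sure size of the error is described by a law of the iterated logarithm (LIL). Such laws were obtained by \citet{LW} for least squares, by \citet{HW} for M-estimators, and by \citet{QW} for binomial regression. Our starting point is \citet{YSZ}. Their Theorems 3.1 and 3.5 concern fixed $p$, a bounded design, and independent, $\rho$-mixing or $m$-dependent responses. They state that
\[
\limsup_{n\to\infty}\frac{\|\hat\beta_n-\beta_0\|}{\sqrt{n^{-1}\log\log n}}
\]
is almost surely a positive constant, which is not identified.

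Since \citet{HQ}, these laws have been used to decide how small a model selection penalty can be. \citet{Suz} treats linear regression. For i.i.d.\ data, \citet{GvH} bound likelihood ratios at the iterated logarithm scale, up to constants, uniformly over growing model orders.

For growing dimension there is a large literature on limits in distribution and on bounds at a given sample size. \citet{Por} proved asymptotic normality of the likelihood ratio statistic in exponential families when $p=o(n^{2/3})$. Regression models are treated by \citet{HS}, \citet{Wang} and \citet{Kuch}, and recently by \citet{CPZ}, \citet{CD} and \citet{NSSU}. We know of no exact LIL for the MLE in a GLM of unbounded dimension. The nearest result in spirit is the LIL of \citet{GM} for the centered integrated squared error of a kernel density estimator.

This paper proves such a law. Let $V_n$ be the sandwich covariance matrix for $\sqrt n(\hat\beta_n-\beta_0)$. Let $a_n(V_n)$ be the upper $1/\log n$ quantile of $\|G\|^2-\tr V_n$, where $G\sim N(0,V_n)$. We show that
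\[
\limsup_{n\to\infty}\frac{n\|\hat\beta_n-\beta_0\|^2-\tr V_n}{a_n(V_n)}=1\quad a.s.
\qquad\text{if }\ p_n=o\big(n^{2/3}(\log\log n)^{1/9}\big).
\]
When $p_n\ll\log\log n$, the denominator is equivalent to $2\|V_n\|_\op\log\log n$, and for fixed $p$ this identifies the constant above. When $p_n\gg\log\log n$, it is equivalent to $2\{\tr(V_n^2)\log\log n\}^{1/2}$. In that range the law determines the second-order term of the squared error, since $\tr V_n$ has order $p_n$. The condition on $p_n$ is optimal, including the power $1/9$. We assume neither stationarity nor convergence of the normalized information matrix.

Section 2 introduces the model. Section 3 states the results for independent and for dependent responses. Section 4 gives designs showing that the dimension ranges are optimal, and Section 5 is a short discussion. All proofs are in the APPENDIX.

\section{GENERALIZED LINEAR MODELS}

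Consider a non-degenerate exponential family $\exp\{y\theta-b(\theta)\}\mu(dy)$ with natural parameter space $\Theta$ and support $\mathcal Y$. Observation $i$ has non-random covariates $x_{i1},x_{i2},\dots$. The true coefficient sequence $\beta_0$ has finitely many non-zero entries. Let $s$ be the index of the last one, with $s=0$ if $\beta_0=0$. In the GLM, $y_i$ has natural parameter $u(\eta_i)$, where $\eta_i=\sum_jx_{ij}\beta_{0j}$ and $u$ is known. We write
\[
e_i=y_i-\dot b(u(\eta_i)).
\]

\subsection{Examples of Links}

Natural links have $u(t)=t$, as in Gaussian, logistic and Poisson regression. The probit model has $u(t)=\log[\Phi(t)/(1-\Phi(t))]$. Its log-likelihood terms $\log\Phi(\pm t)$ have strictly negative second derivatives. Negative binomial regression with known shape $k$ has $u(t)=t-\log(k+e^t)$, and the corresponding second derivative is $-(k+y)ke^t/(k+e^t)^2$. All these models satisfy (H.3) below.

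\subsection{Weighted Likelihood and Score}

In the model with the first $p$ covariates, put $x_i=(x_{i1},\dots,x_{ip})^t$ and let $X=X_{n,p}$ have rows $x_1^t,\dots,x_n^t$. For non-random weights $w_i$, the estimator $\hat\beta_{n,p}$ maximizes
\[
l_n(\beta)=\sum_{i=1}^nw_i[y_iu(x_i^t\beta)-b(u(x_i^t\beta))]
\]
over all of $\mathbb R^p$. Put $\sigma_i=w_i\dot u(\eta_i)$ and $v_i=w_i\dot u(\eta_i)^2\ddot b(u(\eta_i))$. For $p\ge s$, the score at $\beta_0$, its covariance and the information matrix are
\[
S_{n,p}=\sum_{i=1}^n\sigma_ie_ix_i,\qquad \Sigma_{n,p}=\operatorname{Cov}(S_{n,p}),\qquad I_{n,p}=\sum_{i=1}^nv_ix_ix_i^t .
\]

\section{LIMIT THEOREMS AND MODEL SELECTION CONSISTENCY}

\subsection{Preliminaries and Notations}

Let $p_n\ge\max(s,1)$ be a non-decreasing sequence. We drop the index $p$ when $p=p_n$. After reordering the covariates, a constant $p_n$ covers any fixed correct sub-model. Write $\lambda_n=\log\log n$. The two statistics of interest, with their associated covariance matrices, are
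\begin{align*}
D_n&=n\|\hat\beta_n-\beta_0\|^2, & V_n&=nI_n^{-1}\Sigma_nI_n^{-1},\\
W_n&=2[l_n(\hat\beta_n)-l_n(\beta_0)], & V_n^*&=I_n^{-1/2}\Sigma_nI_n^{-1/2}.
\end{align*}
For a covariance matrix $V\ne0$, define $a_n(V)$ by
\[
\PP\{\|G\|^2-\tr V>a_n(V)\}=\frac1{\log n},\qquad G\sim N(0,V).
\]
Given a penalty $\omega_n$ per parameter, let $\hat p_n$ minimize
\[
-\sup_{\beta\in\mathbb R^p}l_n(\beta)+p\,\omega_n,\qquad 0\le p\le p_n .
\]
The criterion is \emph{strongly consistent} if almost surely $\hat p_n=s$ for all large $n$.

\subsection{Regularity Conditions}

The letters $c$ and $C$ denote positive constants whose values may change.
\begin{itemize}
\item (H.1): For large $n$, all eigenvalues of $X_n^tX_n$ lie in $[cn,Cn]$.
\item (H.2): $\sup_{i,j}|x_{ij}|<\infty$.
\item (H.3): The map $u:\mathbb R\to\operatorname{int}\Theta$ is $C^4$, and $\dot u$ does not vanish. For each compact interval $J$,
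\[
\sup_{y\in\mathcal Y,\ t\in J}\frac{\partial^2}{\partial t^2}[yu(t)-b(u(t))]<0 .
\]
\item (H.4): $c\le w_i\le C$ for all $i$.
\end{itemize}

\begin{remark}\label{rem}
Conditions (H.1) and (H.2) are the design conditions of \citet{YSZ}, now imposed in growing dimension. We use more derivatives of $u$ than they do, and we bound the weights from below. If $p_n\le n^{1/3}$, all the LILs below remain true when the inequality in (H.3) is weakened to concavity in $t$ for each $y\in\mathcal Y$. This covers gamma regression with the logarithmic link.
\end{remark}

\subsection{Independent Observations}

In this subsection the $y_i$ are independent and follow the GLM, and (H.1)--(H.4) hold. In each theorem, $\hat\beta_n$ almost surely exists and is unique for all large $n$.

\begin{theorem}[Law of the Iterated Logarithm]\label{T1}
If $p_n=o(n^{2/3}\lambda_n^{1/9})$, then
\[
\limsup_{n\to\infty}\frac{n\|\hat\beta_n-\beta_0\|^2-\tr V_n}{a_n(V_n)}=1\qquad a.s.
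\]
Moreover $\tr V_n\asymp p_n$ and $a_n(V_n)\asymp\sqrt{p_n\lambda_n}+\lambda_n$.
\end{theorem}

The likelihood ratio obeys the same law in a slightly larger range.

\begin{theorem}\label{T2}
If $p_n=o(n^{2/3}\lambda_n^{1/3})$, then
\[
\limsup_{n\to\infty}\frac{W_n-\tr V_n^*}{a_n(V_n^*)}=1\qquad a.s.
\]
\end{theorem}

Evaluating the quantiles shows the transition at $p_n\asymp\lambda_n$.

\begin{corollary}\label{C1}
Under the conditions of Theorem \ref{T1}, almost surely
\begin{align*}
\limsup_{n\to\infty}\frac{\|\hat\beta_n-\beta_0\|}{\sqrt{2\|V_n\|_\op\, n^{-1}\log\log n}}&=1&&\text{if }p_n/\lambda_n\to0,\\
\limsup_{n\to\infty}\frac{n\|\hat\beta_n-\beta_0\|^2-\tr V_n}{2\sqrt{\tr(V_n^2)\log\log n}}&=1&&\text{if }p_n/\lambda_n\to\infty.
\end{align*}
Under the conditions of Theorem \ref{T2} with $w_i\equiv1$, almost surely
\begin{align*}
\limsup W_n/(2\lambda_n)&=1&&\text{if }p_n/\lambda_n\to0,\\
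\limsup W_n/p_n&=z_\rho&&\text{if }p_n/\lambda_n\to\rho\in(0,\infty),\\
\limsup (W_n-p_n)/(2\sqrt{p_n\lambda_n})&=1&&\text{if }p_n/\lambda_n\to\infty,
\end{align*}
where $z_\rho>1$ solves $z-1-\log z=2/\rho$.
\end{corollary}

For model selection the dimension may be almost linear in $n$.

\begin{theorem}\label{T3}
Let $w_i\equiv1$ and $p_n\le n^{1-\gamma}$ for some $\gamma\in(0,1)$ and all large $n$. If $\omega_n=o(n)$ and $\liminf\omega_n/\lambda_n>1$, then the criterion is strongly consistent. In particular, BIC is strongly consistent. The constant $1$ cannot be lowered in general.
\end{theorem}

\subsection{Weakly Dependent Observations}

Now $l_n$ is a quasi-likelihood, and only the means need to be correctly specified. Let $\alpha(r)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over $k\ge1$, $A\in\sigma(y_i:i\le k)$ and $B\in\sigma(y_i:i\ge k+r)$.
\begin{itemize}
\item (H.5): We have $y_i\in\mathcal Y$ and $\E e_i=0$. For every $m$, $\sup_i\E|e_i|^m<\infty$ and $\alpha(r)=O(r^{-m})$.
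\item (H.6): $\tr\Sigma_n\ge cnp_n$ for large $n$.
\end{itemize}
The $\eta_i$ are bounded, so responses with the GLM marginal distributions have bounded moments of every order. For them, (H.5) follows from $m$-dependence or from geometric $\rho$-mixing. Condition (H.6) prevents the score from degenerating through cancellation. Both conditions hold in the setting of Section 3.3.

\begin{theorem}[Law of the Iterated Logarithm]\label{T4}
Under (H.1)--(H.6), Theorems \ref{T1} and \ref{T2} and the first two formulas of Corollary \ref{C1} hold, with the same ranges of $p_n$.
\end{theorem}

\begin{theorem}\label{T5}
Assume (H.1)--(H.5) and $p_n\le n^{1-\gamma}$ for some $\gamma\in(0,1)$ and all large $n$. Then $K=\limsup\|V_n^*\|_\op$ is finite. For each $\varepsilon>0$ there is $C_\varepsilon$ such that, almost surely for all large $n$,
\begin{equation}\label{unif}
2[l_n(\hat\beta_{n,p})-l_n(\beta_0)]\le(2K+\varepsilon)\lambda_n+C_\varepsilon p\qquad\text{for all }\max(s,1)\le p\le p_n .
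\end{equation}
The criterion is strongly consistent if $\omega_n=o(n)$ and $\liminf\omega_n/\lambda_n>K$.
\end{theorem}

\section{OPTIMALITY OF THE DIMENSION RANGES}

\begin{theorem}\label{T6}
Let $M<\infty$. For each of the following statements, there is a logistic regression with independent responses and unit weights that satisfies (H.1)--(H.4) and for which the statement holds.
\begin{enumerate}
\item[(i)] $p_n=O(n^{2/3}\lambda_n^{1/9})$ and $\limsup(D_n-\tr V_n)/a_n(V_n)\ge M$ a.s.
\item[(ii)] $p_n=O(n^{2/3}\lambda_n^{1/3})$ and $\limsup(W_n-\tr V_n^*)/a_n(V_n^*)\ge M$ a.s.
\end{enumerate}
\end{theorem}

The designs are built in stages, starting from $n_0=0$ and $p^{(0)}=1$. Fix a large constant $A$. Let $\varkappa=1/9$ for (i) and $\varkappa=1/3$ for (ii). At stage $k$ choose a large power of two $q=q_k\ge\exp(n_{k-1})$, and put
\[
m=\Big\lfloor\Big(\frac{q}{64A^3(\log\log q)^{3\varkappa}}\Big)^{1/2}\Big\rfloor,\qquad n_k=n_{k-1}+8mq,\qquad p^{(k)}=p^{(k-1)}+q .
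\]
Let $p_n=p^{(k)}$ for $n_k\le n<n_{k+1}$. Then $p^{(k)}\sim q\sim An_k^{2/3}\lambda_{n_k}^{\varkappa}$.

We write a row of stage $k$ as a triple: column $1$, the old columns $2,\dots,p^{(k-1)}$, and the $q$ new columns. All later entries are zero. The stage alternates between $4mq$ \emph{auxiliary} rows and $4mq$ \emph{main} rows.

An auxiliary row has the form $(0,*,0)$. Its middle part cycles through the rows of a Hadamard matrix with order in $[p^{(k-1)},2p^{(k-1)}]$, truncated to $p^{(k-1)}-1$ columns. These rows keep the old columns well conditioned.

Let $f_1,\dots,f_q\in\{\pm1\}^q$ be orthogonal, and put $\epsilon=100m/q$. For (i), take $\beta_0=(1,0,0,\dots)$ and the following main rows, in this order:
\begin{itemize}
\item type I: $2mq$ rows $(1,0,0)$;
\item type II: $m$ rows $(1,0,\pm f_g+\epsilon f_q)$ for each $g<q$ and each sign;
\item type III: $2m$ rows $(0,0,f_q)$.
\end{itemize}
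Fitting the many groups of type II creates an incidental parameter bias of the kind found by \citet{NS}. The coefficient in the direction $f_q$ absorbs this bias, and the few rows of type III cannot prevent it because their scores are bounded.

For (ii), take $\beta_0=0$. The main rows are those of type I, followed by $2m$ rows $(0,0,f_g)$ for each $g\le q$.

\section{DISCUSSION}

One Gaussian quantile describes the almost sure upper fluctuations of the MLE, from fixed dimension up to dimension slightly above $n^{2/3}$. The proof shows that the linear approximation to the estimator obeys the same law whenever $p_n\le n^{1-\gamma}$. The two boundaries therefore come from nonlinearity alone, which contributes $p^2/n$ to the likelihood ratio and $p^2/n+p^5/n^3$ to the normalized squared error.

Optimality refers to the whole class (H.1)--(H.4), and particular designs or families may allow larger dimensions. The selection theorems concern nested candidates. We have not treated selection among all subsets of a growing set of covariates.

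\section{APPENDIX}
\appendix

Throughout, (H.1)--(H.5) hold, $n$ is large, $p_n\le n^{1-\gamma}$ with $\gamma\in(0,1)$, and $\max(s,1)\le p\le p_n$. By interlacing, (H.1) holds for every such $p$. Constants do not depend on $n$ or $p$, and we often omit these indices.

Put $h=p/n$, $e=(e_1,\dots,e_n)^t$ and $\Gamma=\operatorname{Cov}(e)$. We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable and $\|\cdot\|_\HS$ for the Euclidean norm of a matrix or tensor. We use four standard facts.
\begin{itemize}
\item[(F1)] \citep{Dav} If $Y$ depends on $(y_i)_{i\le k}$ and $Z$ on $(y_i)_{i\ge k+r}$, then $|\operatorname{Cov}(Y,Z)|\le C\alpha(r)^{1/2}\|Y\|_4\|Z\|_4$.
\item[(F2)] \citep{Mor} If $m>2$, $t_1\le\dots\le t_N$ and $\|Y_j-Y_i\|_m^2\le t_j-t_i$ for $i<j$, then $\|\max_{i,j}|Y_j-Y_i|\|_m^2\le C_m(t_N-t_1)$.
\item[(F3)] \citep{LM} If $G\sim N(0,V)$ and $x>0$, then $\|G\|^2-\tr V$ exceeds $2\sqrt{x\tr V^2}+2x\|V\|_\op$ with probability at most $e^{-x}$.
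\item[(F4)] \citep{Bor} If $G\sim N(0,V)$ and $\PP(\|G\|\le t)\ge\Phi(z)$, then $\PP(\|G\|\le t+r\|V\|_\op^{1/2})\ge\Phi(z+r)$ for $r\ge0$.
\end{itemize}

\section{Lemmas}

The first lemma uses the Appell products and diagram formula of \citet{GS}, with a H\"older inequality of the type in \citet{Fin}. For independent variables, bounds in terms of expected derivatives are due to \citet{AW}.

\begin{lemma}\label{L1}
For every polynomial $F$ of degree at most $q$ and every $m$,
\[
\|F(e)-\E F(e)\|_m\le C_{m,q}\sum_{k=1}^q\|\E\nabla^kF(e)\|_\HS .
\]
In particular, $\|z^te\|_m\le C_m\|z\|$, $\|\Gamma\|_\op\le C$, and $\|e^tAe-\E e^tAe\|_m\le C_m\|A\|_\HS$.
\end{lemma}

\begin{proof}
Order the indices of a joint cumulant of $k\ge2$ of the $e_i$, and split them at their largest gap $r$. By (F1), each mixed moment factorizes across this gap up to $C_k\alpha(r)^{1/2}$. The cumulant formed from the factorized moments vanishes. Since $r$ is at least the diameter of the index set divided by $k-1$, there are functions $\chi_k$ with
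\begin{equation}\label{cum}
|\cum(e_j,e_{j+l_2},\dots,e_{j+l_k})|\le\chi_k(l_2,\dots,l_k),\qquad\sum_{l\in\mathbb Z^{k-1}}\chi_k(l)<\infty .
\end{equation}

Let $\mathcal K(t)=\log\E\exp\langle t,e\rangle$, as a formal power series. Define symmetric random tensors $\mathcal P_k$ by $\exp\{\langle t,e\rangle-\mathcal K(t)\}=\sum_k\langle t^{\otimes k},\mathcal P_k\rangle/k!$. Then
\[
F(e)-\E F(e)=\sum_{k\ge1}\frac1{k!}\langle\E\nabla^kF(e),\mathcal P_k\rangle .
\]
Indeed, this holds formally for $F=\exp\langle t,\cdot\rangle$, and comparing coefficients of $t$ gives it for monomials. It remains to show that $\E\langle T,\mathcal P_k\rangle^m\le C\|T\|_\HS^m$ for every $k$-tensor $T$ and even $m$.

Consider the identity
\[
\E\prod_{a=1}^m\exp\{\langle t_a,e\rangle-\mathcal K(t_a)\}=\exp\Big\{\mathcal K\Big(\sum_at_a\Big)-\sum_a\mathcal K(t_a)\Big\}.
\]
It shows that the expected product of $m$ entries of $\mathcal P_k$ is a sum of products of cumulants. The sum runs over those partitions of the $m\times k$ table of indices in which every block meets at least two rows.

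Fix such a partition, and in each block fix the offsets of the indices from the first one. This leaves one free index per block. Each of the $m$ factors $|T|$ is then a function of the free indices of the blocks meeting its row, with $\ell^2$ norm at most $\|T\|_\HS$. Each free index occurs in at least two factors. For two or more non-negative functions,
\[
\sum_j\prod_af_a(j)\le\prod_a\Big(\sum_jf_a(j)^2\Big)^{1/2}.
\]
Applying this to the free indices one at a time gives the bound $\|T\|_\HS^m$. Finally, sum over the offsets using \eqref{cum}, and over the finitely many partitions.
\end{proof}

Call an $n\times n$ matrix \emph{flat} if its operator norm is $O(1)$, its rows have norm $O(\sqrt h)$, and its entries are $O(h)$. By (H.1)--(H.4), the symmetric matrices
\[
H=XI^{-1}X^t,\qquad H'=nXI^{-2}X^t
\]
are flat. So are their products with bounded diagonal matrices. Also,
\begin{equation}\label{proj}
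X^t\diag(v)H=X^t .
\end{equation}

\begin{lemma}\label{L2}
Let $\nu_i$ be bounded constants.

(a) Let $B_2,\dots,B_q$ be flat, and let $B_1$ be flat or the identity. Then $F=\sum_i\nu_i\prod_{j=1}^q(B_je)_i$ satisfies
\[
|\E F|\le Cnh^{q/2},\qquad\|F-\E F\|_m\le C_m\sqrt n\,h^{(q-1)/2}.
\]
If $q=3$, then $|\E F|\le Cnh^2$.

(b) Let $B$ be flat, $z_i=\nu_ie_i(Be)_i$ and $g=H(z-\E z)$. Then $|\E z_i|\le Ch$, $\|g_i\|_m\le C_mh$, and
\[
\big\|\,\|g\|^2-\E\|g\|^2\big\|_m\le C_mh\sqrt p .
\]
\end{lemma}

\begin{proof}
(a) Fix $i$ and put $Z_j=(B_je)_i$. We claim that any product of $k$ of the $Z_j$ has expectation $O(h^{k/2})$. For flat factors this follows from H\"older's inequality and Lemma \ref{L1}. If $e_i$ is a factor, use
\[
\E\Big[e_i\prod_{j\in J}Z_j\Big]=\sum_{\emptyset\ne J'\subset J}\cum\big(e_i,(Z_j)_{j\in J'}\big)\,\E\prod_{j\in J\setminus J'}Z_j .
\]
The cumulant is $O(h^{|J'|})$ by \eqref{cum} and the bound on the entries, and the claim follows.

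For $q=3$, $\E Z_1Z_2Z_3$ is a third cumulant. It is $O(h^2)$ when $Z_1=e_i$, as just noted. When all three matrices are flat, bound the entries of one by $Ch$ and apply \eqref{cum} and Cauchy--Schwarz to the other two. This again gives $O(h^2)$.

Next, $\E\nabla^kF$ is a sum of boundedly many tensors $\sum_i\xi_i\bigotimes_{j\in J}(\text{row $i$ of }B_j)$, with $|J|=k$ and $|\xi_i|\le Ch^{(q-k)/2}$. The squared norm of such a tensor is $\xi^tN\xi$, where $N$ is the entrywise product of the matrices $B_jB_j^t$, $j\in J$. Schur's inequality states that $\|N_1\circ N_2\|_\op\le\|N_1\|_\op\max_i(N_2)_{ii}$ for positive semidefinite matrices. Use the operator norm for one factor, namely $B_1B_1^t$ if $1\in J$. This gives $\|N\|_\op\le Ch^{k-1}$, so each tensor has norm at most $C\sqrt n\,h^{(q-1)/2}$. Now apply Lemma \ref{L1}.

(b) The bound on $\E z_i$ was proved in (a). We have $g_i=e^tA_ie-\E e^tA_ie$, where $A_i$ is the symmetric part of $(H_{ij}\nu_jB_{jl})_{j,l}$. For unit vectors $\xi$, flatness gives
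\begin{gather*}
\|A_i\|_\HS^2\le Ch^2,\qquad \Big\|\sum_i\xi_iA_i\Big\|_\HS^2\le Ch\|H\xi\|^2\le Ch,\\
\sum_i\|A_i\xi\|^2\le Ch(\|B\xi\|^2+\|\xi\|^2)\le Ch .
\end{gather*}
The first bound gives $\|g_i\|_m\le C_mh$. We now bound the expected derivatives of $F=\|g\|^2$.
\begin{itemize}
\item By Cauchy--Schwarz, $|\xi^t\E\nabla F|=4|\E\sum_ig_i\,\xi^tA_ie|\le C(nh^2\cdot h)^{1/2}$.
\item The matrix $\E\nabla^2F=8\sum_iA_i\Gamma A_i$ is positive semidefinite, with trace $O(nh^2)$ and operator norm $O(h)$.
\item $\E\nabla^3F=0$.
\item The tensor $\nabla^4F$ is a constant times the symmetrization of $\sum_iA_i\otimes A_i$. The latter has the same norm as the Gram matrix $(\langle A_i,A_j\rangle)_{i,j}$, which has trace $O(nh^2)$ and operator norm $O(h)$.
\end{itemize}
Each of these has Euclidean norm $O((nh^3)^{1/2})=O(h\sqrt p)$, and Lemma \ref{L1} applies.
\end{proof}

Define the linear approximation and its two quadratic forms by
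\[
\tilde\beta=\beta_0+I^{-1}S,\qquad Q=n\|\tilde\beta-\beta_0\|^2,\qquad Q^*=S^tI^{-1}S .
\]
Let $D$, $W$, $V$ and $V^*$ be the quantities of Section 3.1 in dimension $p$. Then $\E Q=\tr V$ and $\E Q^*=\tr V^*$. The next proof uses a bound on the likelihood that is quadratic near a point and linear far from it, as in \citet{Bach}.

\begin{lemma}\label{L3}
Put $R=p^2/n+n^{-1/2}$. Almost surely, for all large $n$ and all $p$, the maximizer $\hat\beta$ exists and is unique. With $d=X(\hat\beta-\tilde\beta)$, uniformly in $p$,
\begin{align}
\|d\|^2&\le C(R+hR^2),\label{e1}\\
W&=Q^*+O(R)+o(\sqrt p),\label{e2}\\
D&=Q+n\|\hat\beta-\tilde\beta\|^2+O(R+\sqrt R\,\|d\|)+o(\sqrt p+\|d\|^2).\label{e3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: almost sure estimates.} Let $\ell_i(t)=w_i[y_iu(\eta_i+t)-b(u(\eta_i+t))]$. Its first four derivatives are $O(1+|e_i|)$ on $[-2,2]$. On that interval
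\begin{equation}\label{tay}
\ell_i'(t)=\sigma_ie_i+(\nu_ie_i-v_i)t+(\kappa_i+\kappa_i'e_i)t^2+O((1+|e_i|)|t|^3),
\end{equation}
with bounded constants $\nu_i,\kappa_i,\kappa_i'$. Put
\[
\delta=X(\tilde\beta-\beta_0)=H\diag(\sigma)e,\qquad\phi=nXI^{-1}(\tilde\beta-\beta_0)=H'\diag(\sigma)e .
\]
Let $z_i=\nu_ie_i\delta_i$ and $z_i'=\nu_ie_i\phi_i$, and let $g$ and $g'$ be the corresponding vectors of Lemma \ref{L2}(b).

A variable whose $L^m$ norms are at most $C_mx$ exceeds $n^{\gamma/8}x$ in absolute value with probability $O(n^{-4})$. These probabilities are summable over $i$, $p$ and $n$. Also $n^{1/8}h\sqrt p\le R$, as one sees by separating the cases $p\ge n^{1/4}$ and $p<n^{1/4}$. Lemmas \ref{L1} and \ref{L2} therefore give, almost surely for large $n$ and uniformly in $p$,
\begin{gather}
\max_i\{(1+|e_i|)(|\delta_i|+|\phi_i|)+|g_i|\}=o(1),\label{s1}\\
\|\E z\|^2+\|\E z'\|^2+\|g\|^2+\|g'\|^2+\sum_i(1+|e_i|)^2(\delta_i^4+\phi_i^4)\le CR,\label{s2}\\
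\Big|\sum_i\nu_ie_i\delta_i\xi_i\Big|+\Big|\sum_i(\kappa_i+\kappa_i'e_i)\delta_i^2\xi_i\Big|\le CR+o(\sqrt p),\qquad\xi\in\{\delta,\phi\}.\label{s3}
\end{gather}
For the last sum in \eqref{s2}, we used Cauchy--Schwarz, Lemma \ref{L2}(a) with $q=8$, and $\sum_ie_i^4=O(n)$. The latter follows from Lemma \ref{L1} applied to the mixing sequence $e_i^4-\E e_i^4$. For \eqref{s3}, we used $q=3$ and $q=4$, together with $n^{\gamma/8}\sqrt n\,h=n^{\gamma/8}\sqrt h\sqrt p=o(\sqrt p)$.

\emph{Step 2: location of the maximizer.} By \eqref{proj}, the vector $(\sigma_ie_i-v_i\delta_i)_i$ is orthogonal to the columns of $X$, and $X^tz=X^t(\E z+\diag(v)g)$. Hence \eqref{tay} gives
\[
\nabla l_n(\tilde\beta)=X^tr,\qquad r_i=\E z_i+v_ig_i+O((1+|e_i|)\delta_i^2).
\]
By \eqref{s1} and \eqref{s2}, $\max_i|r_i|=o(1)$ and $\|r\|^2\le CR$.

Let $\psi(t)=\min(t^2,|t|)$. By (H.3), there is $c_0>0$ such that
\[
\ell_i(\delta_i+t)-\ell_i(\delta_i)-\ell_i'(\delta_i)t\le-2c_0\psi(t)\qquad\text{for all real }t.
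\]
Once $|r_i|\le c_0$, we also have $r_it\le c_0\psi(t)+r_i^2/(4c_0)$. For any $\beta$, the vector $d=X(\beta-\tilde\beta)$ satisfies $\max_i|d_i|\le C\sqrt h\|d\|$. Therefore
\begin{equation}\label{coer}
l_n(\beta)-l_n(\tilde\beta)\le CR-c_0\sum_i\psi(d_i)\le CR-\frac{c_0\|d\|^2}{1+C\sqrt h\|d\|}.
\end{equation}
So the strictly concave function $l_n$ tends to $-\infty$ at infinity and has a unique maximizer. Taking $\beta=\hat\beta$ gives \eqref{e1} and $0\le l_n(\hat\beta)-l_n(\tilde\beta)\le CR$.

\emph{Step 3: the likelihood ratio.} We have $\sum_i\sigma_ie_i\delta_i=\sum_iv_i\delta_i^2=Q^*$. Integrate \eqref{tay} from $0$ to $\delta_i$ and use \eqref{s2} and \eqref{s3}. This gives $2[l_n(\tilde\beta)-l_n(\beta_0)]=Q^*+O(R)+o(\sqrt p)$, and \eqref{e2} follows from Step 2.

\emph{Step 4: the squared error.} Expanding the square gives
\[
D=Q+n\|\hat\beta-\tilde\beta\|^2+2\sum_iv_i\phi_id_i .
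\]
Since $\phi$ lies in the column space of $X$, the score equation gives $\sum_i\phi_i\ell_i'(\delta_i+d_i)=0$. With $\Delta_i=\ell_i'(\delta_i+d_i)-\ell_i'(\delta_i)$, this can be written as
\[
\sum_iv_i\phi_id_i=\sum_i\phi_i\ell_i'(\delta_i)+\sum_i\phi_i[\ell_i''(\delta_i)+v_i]d_i+\sum_i\phi_i[\Delta_i-\ell_i''(\delta_i)d_i].
\]
The first sum on the right is $O(R)+o(\sqrt p)$, by \eqref{tay}, the orthogonality in Step 2, \eqref{s2} and \eqref{s3}.

The second sum equals
\[
\langle\E z'+\diag(v)g',d\rangle+O\Big(\sum_i(1+|e_i|)|\delta_i\phi_id_i|\Big),
\]
by \eqref{proj}. It is $O(\sqrt R\|d\|)$ by \eqref{s2}.

In the third sum the $d_i$ need not be small. Treating $|d_i|\le1$ and $|d_i|>1$ separately gives
\[
|\Delta_i-\ell_i''(\delta_i)d_i|\le C(1+|e_i|)d_i^2+|\Delta_id_i| .
\]
By concavity and the score equation, $\sum_i|\Delta_id_i|=-\sum_i\Delta_id_i=\langle r,d\rangle\le C\sqrt R\|d\|$. By \eqref{s1}, the third sum is thus $o(\|d\|^2)+O(\sqrt R\|d\|)$. This proves \eqref{e3}.
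\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
In the proofs of the LILs, only Step 2 above uses more than concavity. Let $p\le n^{1/3}$. By Lemma \ref{L1}, almost surely for large $n$ we have $\max_i|e_i|\le n^{1/24}$ and $\max_i|\delta_i|\le n^{-1/12}$, and all entries of $\sum_i\nu_ie_ix_ix_i^t$ are at most $n^{13/24}$ in absolute value.

On the ball $\|\beta-\tilde\beta\|\le n^{-1/4}$ we have $|x_i^t(\beta-\beta_0)|\le Cn^{-1/12}$. So the Hessian of $l_n$ there differs from $-I_{n,p}$ by $o(n)$ in operator norm. Hence $l_n(\beta)-l_n(\tilde\beta)\le C\sqrt R\|d\|-c\|d\|^2$ on the ball, and this is negative on its boundary. By concavity, $l_n$ has a unique maximizer, which lies in the ball. It satisfies $\|d\|^2\le CR$ and $l_n(\hat\beta)-l_n(\tilde\beta)\le CR$, as required.
\end{proof}

From now on $U=U_{n,p}$ denotes either $Q-\E Q$ or $Q^*-\E Q^*$. Thus $U=e^tAe-\tr(A\Gamma)$, where $A$ is one of the flat matrices $\diag(\sigma)H'\diag(\sigma)$ and $\diag(\sigma)H\diag(\sigma)$. Let $U^G$ be obtained by replacing $e$ with $\zeta\sim N(0,\Gamma)$. It has the law of $\|G\|^2-\E\|G\|^2$, where $G$ is centered Gaussian with covariance $V$ or $V^*$, respectively.

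The next lemma is a blocked version of Lindeberg's method for multilinear forms; compare \citet{Rot}.

\begin{lemma}\label{L4}
For all real $t$, $\PP(U>t+\sqrt p)\le\PP(U^G>t)+Cn^{-c}$. The same holds with $U$ and $U^G$ interchanged.
\end{lemma}

\begin{proof}
It suffices to show $|\E f(U/\sqrt p)-\E f(U^G/\sqrt p)|\le Cn^{-c}$ for functions $f$ whose first three derivatives are bounded by a fixed constant.

Divide $\{1,\dots,n\}$ into blocks of length $N=\lceil n^{\gamma/8}\rceil$, separated by gaps of length $N'=\lceil\sqrt N\rceil$. The last piece may be shorter. By (H.5), $\alpha(N')$ decays faster than any power of $n$. Let $A'$ keep only the entries of $A$ that join two distinct blocks. Flatness gives
\[
\|A-A'\|_\HS^2\le C(nhN^{-1/2}+nNh^2)\le Cpn^{-c}.
\]
By (F1), $|\tr(A'\Gamma)|\le Cn^2\alpha(N')^{1/2}$. Put $F(z)=z^tA'z/\sqrt p$. By Lemma \ref{L1} and the variance formula for Gaussian quadratic forms, we may replace $U/\sqrt p$ by $F(e)$ and $U^G/\sqrt p$ by $F(\zeta)$, at a cost of $Cn^{-c}$.

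Let $Z$ be a centered Gaussian vector, independent of $e$, whose blocks are independent and have the same covariances as the blocks of $e$. Replace the blocks of $e$ by those of $Z$, starting from the last. When block $J$ is replaced, $F$ has the form $Y+\sum_{i\in J}Y_iz_i$. Here $Y$ and the $Y_i$ depend only on earlier blocks of $e$ and later blocks of $Z$, and $\|Y_i\|_m\le C_m\sqrt{h/p}=C_mn^{-1/2}$.

Expand $f$ to second order around $Y$. By (F1), applied conditionally on the later blocks of $Z$, the expectations of the first and second order terms change by $O(N^2\alpha(N')^{1/2})$. The expected remainders are $O(N^3n^{-3/2})$. Summing over the blocks gives $|\E f(F(e))-\E f(F(Z))|\le CN^2n^{-1/2}\le Cn^{-1/4}$.

Finally, on the union of the blocks, the covariances of $Z$ and $\zeta$ differ entrywise by $O(\alpha(N')^{1/2})$. Take $Z$ and $\zeta$ independent. Along the path $\sqrt t\,Z+\sqrt{1-t}\,\zeta$, the second partial derivatives of $f\circ F$ have bounded expectations. Gaussian integration by parts gives $|\E f(F(Z))-\E f(F(\zeta))|\le Cn^2\alpha(N')^{1/2}$.
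\end{proof}

\begin{lemma}\label{L5}
If $n\le n'\le3n$, $p\le p_n$ and $p\le p'\le p_{n'}$, then
\[
\|U_{n',p'}-U_{n,p}\|_m^2\le C_m\{p(n'-n)/n+p'-p\}.
\]
\end{lemma}

\begin{proof}
Pad matrices with zeros. By Lemma \ref{L1}, it suffices to bound $\|A_{n',p'}-A_{n,p}\|_\HS^2$.

First keep $p$ fixed. The matrix $A$ is a product of factors $\diag(\sigma)$, $X/\sqrt n$, $X^t/\sqrt n$ and $(I/n)^{-1}$, all of bounded operator norm. By (H.2), passing from $n$ to $n'$ changes $X/\sqrt n$ by a matrix whose squared Euclidean norm is $O(p(n'-n)/n)$. The same bound follows for $I/n=(X/\sqrt n)^t\diag(v)(X/\sqrt n)$, then for its inverse, and then for $A$.

Now keep $n'$ fixed. By block inversion, $I_{n',p'}^{-1}$ differs from the padded $I_{n',p}^{-1}$ by a matrix of rank at most $p'-p$. So $A_{n',p'}-A_{n',p}$ has rank at most $2(p'-p)$ and bounded operator norm.
\end{proof}

\begin{lemma}\label{L6}
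Let $V_n$ be any $p_n\times p_n$ covariance matrices with $\|V_n\|_\op\le C$ and $\tr V_n\ge cp_n$. Put $a_n=a_n(V_n)$ and $\tau_n=\sqrt{p_n\lambda_n}+\lambda_n$, and let $Y_n=\|G_n\|^2-\tr V_n$ with $G_n\sim N(0,V_n)$.

(a) We have $a_n\asymp\tau_n$. If $p_n/\lambda_n\to0$, then $a_n\sim2\|V_n\|_\op\lambda_n$. If $p_n/\lambda_n\to\infty$, then $a_n\sim2\sqrt{\lambda_n\tr V_n^2}$.

(b) For each $\varepsilon>0$ there is $\kappa\in(0,1)$ such that, for large $n$,
\[
\PP(Y_n>a_n+\varepsilon\tau_n)\le(\log n)^{-1-\kappa},\qquad\PP(Y_n>a_n-\varepsilon\tau_n)\ge(\log n)^{-1+\kappa}.
\]
\end{lemma}

\begin{proof}
(a) The assumptions give $\|V_n\|_\op\asymp1$ and $\tr V_n^2\asymp p_n$. All the upper bounds follow from (F3).

Diagonalize $V_n$. The largest eigenvalue contributes $\|V_n\|_\op(Z^2-1)$ to $Y_n$, with $Z$ standard normal. By Chebyshev's inequality, the independent remainder is at least $-C\sqrt{p_n}$ with probability at least $1/2$. Hence
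\[
a_n\ge(2-o(1))\|V_n\|_\op\lambda_n-C\sqrt{p_n}.
\]
This gives the lower bounds when $p_n/\lambda_n$ is bounded.

If $p_n/\lambda_n\to\infty$, then $\lambda_n^{-1}\log\E\exp\{t(\lambda_n/\tr V_n^2)^{1/2}Y_n\}\to t^2$ for every real $t$. By the G\"artner--Ellis theorem, $\PP(Y_n>x\sqrt{\lambda_n\tr V_n^2})=(\log n)^{-x^2/4+o(1)}$ for $x>0$. This gives the second equivalence. Passing to subsequences gives $a_n\asymp\tau_n$ in general.

(b) Put $\varrho=(\tr V_n+a_n)^{1/2}\asymp\sqrt{p_n}+\sqrt{\lambda_n}$. Then $\PP(\|G_n\|\le\varrho)=\Phi(z)$ with $z\sim\sqrt{2\lambda_n}$. By (F4) and its contrapositive,
\[
\PP(\|G_n\|>\varrho+Cr)\le1-\Phi(z+r),\qquad\PP(\|G_n\|>\varrho-Cr)\ge1-\Phi(z-r).
\]
Take $r=\kappa'\sqrt{\lambda_n}$, with $\kappa'\in(0,1)$ so small that $Cr\le\varrho$ and $|(\varrho\pm Cr)^2-\varrho^2|\le\varepsilon\tau_n$. The normal tail asymptotics give the claim.
\end{proof}

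\section{Proof of Theorems \ref{T1}, \ref{T2} and \ref{T4} and Corollary \ref{C1}}

Assume (H.6) as well. Since $\|\Gamma\|_\op\le C$, both $V_n$ and $V_n^*$ satisfy the assumptions of Lemma \ref{L6}. Let $U_n=U_{n,p_n}$, and let $a_n$ be the corresponding quantile. We first prove
\begin{equation}\label{lin}
\limsup_{n\to\infty}\frac{U_n-a_n}{\tau_n}=0\qquad a.s.
\end{equation}
Fix $\varepsilon>0$ and take $\kappa$ from Lemma \ref{L6}(b). Choose $\theta>0$ so small that $(1-\theta)(1+\kappa)>1$ and $(1+\theta)(1-\kappa)<1$. Note that $\sqrt{p_n}=o(\tau_n)$.

\emph{Upper bound.} Measure time by $t_n=\log(np_n)$, which is increasing and lies between $\log n$ and $2\log n$. Let
\[
J_k=\{n:k^{1-\theta}\le t_n<(k+1)^{1-\theta}\}.
\]
In each non-empty $J_k$, choose $n_k$ to minimize $a_n$. On $J_k$ the time $t_n$ varies by at most $k^{-\theta}$, so $n$ and $p_n$ vary by factors of at most $3$. Lemma \ref{L5} gives $\|U_{n'}-U_n\|_m^2\le C_mp_{n_k}(t_{n'}-t_n)$ for $n<n'$ in $J_k$. By (F2),
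\[
\PP\Big(\max_{n\in J_k}|U_n-U_{n_k}|>\sqrt{p_{n_k}}\Big)\le C_mk^{-\theta m/2}.
\]
By Lemmas \ref{L4} and \ref{L6},
\[
\PP(U_{n_k}>a_{n_k}+2\varepsilon\tau_{n_k})\le(\log n_k)^{-1-\kappa}+Cn_k^{-c}\le Ck^{-(1-\theta)(1+\kappa)}.
\]
Both bounds are summable when $m$ is large. By the Borel--Cantelli lemma and the choice of $n_k$, almost surely $U_n\le a_n+C\varepsilon\tau_n$ for all large $n$.

\emph{Lower bound.} Now let $n_k=\lfloor\exp(k^{1+\theta})\rfloor$. Let $U_k'$ be the centered quadratic form obtained from $U_{n_k}$ by deleting the first $2n_{k-1}$ rows and columns of $A$. By flatness and Lemma \ref{L1},
\begin{equation}\label{del}
\PP(|U_k'-U_{n_k}|>\sqrt{p_{n_k}})\le Cn_{k-1}/n_k,
\end{equation}
which is summable. Let $E_k=\{U_k'>a_{n_k}-2\varepsilon\tau_{n_k}\}$. By \eqref{del} and Lemmas \ref{L4} and \ref{L6},
\[
\PP(E_k)\ge k^{-(1+\theta)(1-\kappa)}-Cn_k^{-c}-Cn_{k-1}/n_k
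\]
for large $k$. So $\sum_k\PP(E_k)=\infty$.

The event $E_k$ depends only on the responses with indices in $(2n_{k-1},n_k]$. Hence $|\operatorname{Cov}(1_{E_j},1_{E_k})|\le\alpha(n_{k-1})$ for $j<k$, and $\sum_kk\alpha(n_{k-1})<\infty$. It follows that
\[
\operatorname{Var}\Big(\sum_{k\le N}1_{E_k}\Big)\le\sum_{k\le N}\PP(E_k)+C .
\]
By Chebyshev's inequality, infinitely many $E_k$ occur almost surely. With \eqref{del}, this gives $U_{n_k}>a_{n_k}-3\varepsilon\tau_{n_k}$ infinitely often. Letting $\varepsilon\to0$ proves \eqref{lin}.

\emph{Conclusion.} Since $a_n\asymp\tau_n$, \eqref{lin} says that $\limsup U_n/a_n=1$. By Lemma \ref{L3},
\[
W_n-Q_n^*=O(p_n^2/n)+o(\sqrt{p_n}),\qquad D_n-Q_n=O(p_n^2/n+p_n^5/n^3)+o(\sqrt{p_n}).
\]
We have $p_n^2/n=o(\sqrt{p_n\lambda_n})$ when $p_n=o(n^{2/3}\lambda_n^{1/3})$, and $p_n^5/n^3=o(\sqrt{p_n\lambda_n})$ when $p_n=o(n^{2/3}\lambda_n^{1/9})$. This proves the two LILs under (H.1)--(H.6), and hence also for independent responses.

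The first two formulas of Corollary \ref{C1} follow from Lemma \ref{L6}(a). For independent GLM responses with unit weights, $\Sigma_n=I_n$, so $V_n^*$ is the identity. Lemma \ref{L6}(a) then gives the two extreme cases for $W_n$. The middle case follows from Cram\'er's theorem, by which $p^{-1}\log\PP(\chi_p^2>zp)\to-(z-1-\log z)/2$ for $z>1$. \qed

\section{Proof of Theorems \ref{T3} and \ref{T5}}

The constant $K$ is finite because $\|\Gamma\|_\op\le C$. Restricting the matrix inequality $\Sigma_n\preceq\|V_n^*\|_\op I_n$ to principal submatrices shows that $\|V_{n,p}^*\|_\op\le\|V_n^*\|_\op$.

Take $U=Q^*-\E Q^*$ and $\varepsilon\in(0,1)$. For $p\le\log n$, apply Lemma \ref{L4} and (F3) with $x=(1+\varepsilon)\lambda_n+2\log p$, and use $2\sqrt{x\tr V^{*2}}\le\varepsilon x+Cp/\varepsilon$. For $p>\log n$, Lemma \ref{L1} gives $\PP(U>p)\le Cp^{-4}$. Together these give
\[
\PP\{Q_{n,p}^*>(2K+C\varepsilon)\lambda_n+C_\varepsilon p\ \text{ for some }p\}\le C(\log n)^{-1-\varepsilon}.
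\]
Choose $\theta>0$ with $(1-\theta)(1+\varepsilon)>1$. Let $n_k$ be the last point of $J_k=\{n:k^{1-\theta}\le\log n<(k+1)^{1-\theta}\}$. The preceding bound is summable along $n_k$. By Lemma \ref{L5} and (F2),
\[
\PP\Big(\max_{n\in J_k:\ p_n\ge p}|U_{n,p}-U_{n_k,p}|>p\Big)\le C_m(pk^\theta)^{-m/2},
\]
which is summable over $p$ and $k$ when $m$ is large. Since $\E Q^*=O(p)$ and $R=O(p)$, the Borel--Cantelli lemma and \eqref{e2} give \eqref{unif}, after renaming $\varepsilon$.

Let $p>s$. The maximized likelihood of model $s$ is at least $l_n(\beta_0)$. So model $p$ gains at most $(K+\varepsilon/2)\lambda_n+C_\varepsilon(s+1)(p-s)$ over model $s$. For small $\varepsilon$ and large $n$, this is less than $(p-s)\omega_n$ for all $p>s$.

Let $p<s$. A parameter of model $p$, viewed in $\mathbb R^s$, has distance at least $|\beta_{0s}|$ from $\beta_0$. By \eqref{s1} and (H.1), $\tilde\beta_{n,s}\to\beta_0$. So \eqref{coer} in dimension $s$ shows that model $p$ loses at least $cn$ against model $s$. This exceeds $s\omega_n$ for large $n$, which proves Theorem \ref{T5}.

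In the setting of Theorem \ref{T3} we have $K=1$. If $\beta_0=0$, Corollary \ref{C1} in dimension one gives $\limsup W_{n,1}/(2\lambda_n)=1$. So a penalty with $\limsup\omega_n/\lambda_n<1$ overfits infinitely often. \qed

\section{Proof of Theorem \ref{T6}}

\emph{The conditions.} The entries of the designs are bounded by $2$, so only (H.1) needs checking. Let $a$ be the coefficient of column $1$ and $\beta'$ the vector of coefficients of the new columns of stage $k$. Put $t_g=f_g^t\beta'$, so that $\sum_gt_g^2=q\|\beta'\|^2$. In design (i), the main rows of the stage contribute the quadratic form
\[
2mqa^2+2m(q-1)(a+\epsilon t_q)^2+2m\sum_{g\le q}t_g^2 .
\]
Since $\epsilon^2q\to0$, for large $k$ this lies between $2mq$ and $6mq$ times $a^2+\|\beta'\|^2$. In design (ii) the middle term is absent.

The auxiliary rows contribute eigenvalues $4mq+O(p^{(k-1)})$ on the old columns. Earlier stages contribute a matrix of norm at most $4n_{k-1}p^{(k-1)}=o(n_k)$. So (H.1) holds at $n=n_k$.

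Now let $n_k<n<n_{k+1}$, and restrict the rows after $n_k$ to the first $p^{(k)}$ columns. The main rows among them involve only column $1$, and at least half of them have entry $1$ there. The auxiliary rows form complete Hadamard cycles and at most one incomplete cycle. These rows therefore contribute eigenvalues between $c(n-n_k)-Cp^{(k)}$ and $C(n-n_k)+Cp^{(k)}$. Since $p^{(k)}=o(n_k)$, (H.1) holds for all large $n$, with constants independent of $A$. By (F3), both quantiles are at most $C\sqrt{p\lambda_n}$ at $n=n_k$, with $C$ independent of $A$.

Below, $n=n_k$, $p=p^{(k)}$ and $k\to\infty$. Events whose probabilities tend to one occur infinitely often almost surely. So it suffices to prove the lower bounds with probability tending to one.

\emph{Part (i).} Let $\pi(t)=e^t/(1+e^t)$. The MLE exists by Lemma \ref{L3}. Let $a$ and $t_g$ now denote its coordinates, and put $z=a+\epsilon t_q$. For $g<q$, let $Y_g$ be the mean response in the $+$ half of group $g$ minus that in the $-$ half. The score equation for $t_g$ is
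\begin{equation}\label{grp}
\pi(z+t_g)-\pi(z-t_g)=Y_g .
\end{equation}
Every fitted residual has absolute value at most one. So the score equation for $t_q$ bounds the absolute value of the sum of the type II residuals by $2m/\epsilon=q/50$. The score equation for $a$ then gives the bound $q/50+n_{k-1}$ for type I.

Put $M_g=[\pi(z+t_g)+\pi(z-t_g)]/2$, and let a bar denote the average over $g<q$. The mean responses of types I and II are both $\pi(1)+O_P((mq)^{-1/2})=\pi(1)+o_P(1/m)$. Hence, with probability tending to one,
\begin{equation}\label{avg}
|\bar M-\pi(1)|\le\frac1{50m},\qquad|\pi(a)-\pi(1)|\le\frac1{50m}.
\end{equation}
By Hoeffding's inequality, $\max_g|Y_g|=o_P(1)$. By Chebyshev's inequality, $\overline{Y^2}=(2+o_P(1))\pi'(1)/m$.

Monotonicity of $\pi$ and \eqref{grp} give $|M_g-\pi(z)|\le|Y_g|/2$. Thus $z\to1$ in probability, by \eqref{avg}. Then \eqref{grp} gives $t_g=(1+o_P(1))Y_g/(2\pi'(1))$, uniformly in $g<q$. By Taylor's formula,
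\[
\bar M-\pi(z)=(1+o_P(1))\frac{\pi''(1)}{4m\pi'(1)}.
\]
Here $|\pi''(1)|/(4\pi'(1))=(2\pi(1)-1)/4>0.11$. With \eqref{avg}, this gives $|\pi(z)-\pi(a)|\ge0.07/m$. Since $\pi'\le1/4$, with probability tending to one
\[
|t_q|=\frac{|z-a|}{\epsilon}\ge\frac{q}{400m^2}\to\infty .
\]
The same coordinate of $\tilde\beta$ has mean zero and variance $O(q/n)=o(1)$. Therefore
\[
n\|\hat\beta-\tilde\beta\|^2\ge\frac{nt_q^2}{2q}\ge c\,\frac{q^2}{m^3}\ge c\,\frac{p^5}{n^3}\ge cA^{9/2}\sqrt{p\lambda_n},
\]
with $c$ independent of $A$.

We have $R=o(\sqrt{p\lambda_n})$ and $\|d\|^2\asymp n\|\hat\beta-\tilde\beta\|^2$. So \eqref{e3} gives $D=Q+(1+o_P(1))n\|\hat\beta-\tilde\beta\|^2$. Lemma \ref{L1} gives $Q=\tr V+O_P(\sqrt p)$. Hence $(D-\tr V)/a_n(V)\ge cA^{9/2}$ with probability tending to one. Taking $A$ large proves (i).

\emph{Part (ii).} Let $\bar y_g$ be the mean of the $2m$ responses with row $(0,0,f_g)$, and put $Z_g=\sqrt{2m}(2\bar y_g-1)$. The Kullback--Leibler divergence of Bernoulli$((1+x)/2)$ from Bernoulli$(1/2)$ is at least $x^2/2+x^4/12$. Maximizing over the new coefficients only, we get
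\[
W\ge\sum_gZ_g^2+\frac1{12m}\sum_gZ_g^4\ge\sum_gZ_g^2+\frac{(\sum_gZ_g^2)^2}{12mq}.
\]
Here $\sum_gZ_g^2=q+O_P(\sqrt q)$ and $\tr V^*=p=q+o(\sqrt q)$. Also $q/m\sim8p^2/n\sim8A^{3/2}\sqrt{p\lambda_n}$. Thus $(W-\tr V^*)/a_n(V^*)\ge cA^{3/2}$ with probability tending to one. Taking $A$ large proves (ii). \qed

\begin{thebibliography}{99}

\bibitem[Adamczak and Wolff(2015)]{AW} Adamczak, R., \& Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. Probability Theory and Related Fields, 162, 531--586.

\bibitem[Bach(2010)]{Bach} Bach, F. (2010). Self-concordant analysis for logistic regression. Electronic Journal of Statistics, 4, 384--414.

\bibitem[Borell(1975)]{Bor} Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. Inventiones Mathematicae, 30, 207--216.

\bibitem[Chardon et al.(2026)]{CPZ} Chardon, H., Pathak, R., \& Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

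\bibitem[Choudhury and Das(2026)]{CD} Choudhury, M., \& Das, D. (2026). High dimensional Gaussian and bootstrap approximations in generalized linear models. arXiv:2601.09925.

\bibitem[Davydov(1968)]{Dav} Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. Theory of Probability and Its Applications, 13, 691--696.

\bibitem[Fahrmeir and Kaufmann(1985)]{FK} Fahrmeir, L., \& Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. The Annals of Statistics, 13, 342--368.

\bibitem[Finner(1992)]{Fin} Finner, H. (1992). A generalization of H\"older's inequality and some probability inequalities. The Annals of Probability, 20, 1893--1901.

\bibitem[Gassiat and van Handel(2013)]{GvH} Gassiat, E., \& van Handel, R. (2013). Consistent order estimation and minimal penalties. IEEE Transactions on Information Theory, 59, 1115--1128.

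\bibitem[Gin\'e and Mason(2004)]{GM} Gin\'e, E., \& Mason, D. M. (2004). The law of the iterated logarithm for the integrated squared deviation of a kernel density estimator. Bernoulli, 10, 721--752.

\bibitem[Giraitis and Surgailis(1986)]{GS} Giraitis, L., \& Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In Dependence in Probability and Statistics, 21--71. Birkh\"auser.

\bibitem[Hannan and Quinn(1979)]{HQ} Hannan, E. J., \& Quinn, B. G. (1979). The determination of the order of an autoregression. Journal of the Royal Statistical Society B, 41, 190--195.

\bibitem[He and Shao(2000)]{HS} He, X., \& Shao, Q.-M. (2000). On parameters of increasing dimensions. Journal of Multivariate Analysis, 73, 120--135.

\bibitem[He and Wang(1995)]{HW} He, X., \& Wang, G. (1995). Law of the iterated logarithm and invariance principle for M-estimators. Proceedings of the American Mathematical Society, 123, 563--573.

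\bibitem[Kuchibhotla(2018)]{Kuch} Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

\bibitem[Lai and Wei(1982)]{LW} Lai, T. L., \& Wei, C. Z. (1982). A law of the iterated logarithm for double arrays of independent random variables with applications to regression and time series models. The Annals of Probability, 10, 320--335.

\bibitem[Laurent and Massart(2000)]{LM} Laurent, B., \& Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. The Annals of Statistics, 28, 1302--1338.

\bibitem[M\'oricz(1976)]{Mor} M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete, 35, 299--314.

\bibitem[Naumov et al.(2026)]{NSSU} Naumov, A., Samsonov, S., Spokoiny, V., \& Ulyanov, V. (2026). Effective-dimension bounds in the central limit theorem for Euclidean balls. arXiv:2610.12722.

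\bibitem[Nelder and Wedderburn(1972)]{NW} Nelder, J. A., \& Wedderburn, R. W. M. (1972). Generalized linear models. Journal of the Royal Statistical Society A, 135, 370--384.

\bibitem[Neyman and Scott(1948)]{NS} Neyman, J., \& Scott, E. L. (1948). Consistent estimates based on partially consistent observations. Econometrica, 16, 1--32.

\bibitem[Portnoy(1988)]{Por} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. The Annals of Statistics, 16, 356--366.

\bibitem[Qian and Wu(2006)]{QW} Qian, G., \& Wu, Y. (2006). Strong limit theorems on model selection in generalized linear regression with binomial responses. Statistica Sinica, 16, 1335--1365.

\bibitem[Rotar'(1979)]{Rot} Rotar', V. I. (1979). Limit theorems for polylinear forms. Journal of Multivariate Analysis, 9, 511--530.

\bibitem[Suzuki(2010)]{Suz} Suzuki, J. (2010). The Hannan--Quinn proposition for linear regression. arXiv:1012.4276.

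\bibitem[Wang(2011)]{Wang} Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. The Annals of Statistics, 39, 389--417.

\bibitem[Yang et al.(2019)]{YSZ} Yang, X., Song, S., \& Zhang, H. (2019). Law of the iterated logarithm and model selection consistency for GLMs with independent and dependent responses. arXiv:1908.03676.

\end{thebibliography}
\end{document}
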